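# Curiosity Is Optimal: Tight Limits on Efficient Learning and Optimization with Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference (AIF) selects each action by weighing its immediate information gain against its immediate expected regret. Existing guarantees require a sufficiently large curiosity coefficient, but they do not bound that coefficient or compare the agent with one that plans ahead. We show that the least sufficient curiosity makes this one-step rule as good, in the worst case, as any efficient agent.

For every prior on $n$ hypotheses, every likelihood and every regret potential with values in $[0,1]$, AIF incurs expected cumulative regret at most $16(1+\log n)(R^*+1)$, where $R^*$ is the Bayes-optimal value. If noisy sparse parity is hard, no polynomial-time policy replaces $\log n$ by $o(\log n)$. For pure learning with a uniform prior and noiseless binary queries, we prove that no polynomial-time policy improves on the order $\log n/\log\log n$ attained by greedy information gain, assuming only that $k$-clique is not fixed-parameter tractable by randomized algorithms. This determines the approximability of the Uniform Decision Tree problem.

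## 1. Introduction

An agent that learns while acting must decide how much regret a piece of information is worth. Bayesian decision theory answers by planning over all future beliefs, which is rarely feasible. Active inference looks one step ahead and prices information with a single number, the *curiosity*.

Li et al. (2026a) proved learning and regret bounds for this rule whenever curiosity is at least the smallest available ratio of expected regret to information gain. Both bounds contain the largest curiosity ever used, $\bar\beta_T$, which their analysis does not control. They leave tight or adaptive schedules open. It is therefore unclear how much the one-step rule loses, and whether deeper planning (Friston et al., 2021) can recover the loss efficiently.

> How close does sufficient curiosity come to Bayes-optimal behavior, and can any efficient agent come closer?

We answer both questions for finite hypothesis classes, up to constant factors and under standard complexity hypotheses.

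First, **greedy learning has the best possible ratio** (Theorem 5.1). Maximizing information gain identifies a uniformly drawn hypothesis within a factor $O(\log n/\log\log n)$ of the optimal number of queries (Li, Liang and Mussmann, 2020). We prove a matching lower bound for all polynomial-time policies. To our knowledge, only constant-factor hardness was known.

Second, **sufficient curiosity measures the optimal regret** (Theorem 6.1). At the threshold, $\mathbb E\bar\beta_T\le 16(R_T^*+1)$. Consequently AIF is within a factor $O(\log n)$ of the Bayes-optimal policy on every problem, and it has bounded expected cumulative regret whenever any policy does.

Third, **no efficient agent has a ratio of smaller order** (Theorem 6.2). This holds even for noiseless problems with a uniform prior.

## 2. Preliminaries

A problem consists of finite sets $\mathcal S$, $\mathcal X$ and $\mathcal Y$ of hypotheses, queries and outcomes, a prior $q_0$, a likelihood $p_s(y|x)$, and a potential $h:\mathcal X\times\mathcal Y\to[0,1]$. Write $n=|\mathcal S|\ge2$.

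The true hypothesis $s$ is drawn from $q_0$. In round $t$ the agent chooses $x_t$, observes a fresh outcome $y_t\sim p_s(\cdot|x_t)$, and incurs regret $h(x_t,y_t)$. The history is $\mathcal D_t$ and the posterior is $q_t$. We write $\log$ for the natural logarithm and $\lg$ for the binary one.

### 2.1 Bayesian Optimization

Information-directed sampling bounds regret through the ratio of squared regret to information (Russo and Van Roy, 2018). The decision-estimation coefficient gives upper and lower bounds on minimax regret (Foster et al., 2021; Chen et al., 2024). Our benchmark is instead the best policy for the given prior. Against such a benchmark, Sellke and Valiant (2026) show that Thompson sampling is 2-competitive in mistakes for independent arms. Amin, Kearns and Syed (2011) give a greedy minimax guarantee for finite function classes. For AIF itself, a fixed weight on information can cause linear regret (Kandemir and Çelikok, 2026).

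### 2.2 Bayesian Experimental Design

Noiseless identification with an arbitrary prior has an $O(\log n)$ approximation (Gupta, Nagarajan and Ravi, 2017). This order is optimal for highly skewed priors (Chakaravarthy et al., 2007). Gan, Jia and Li (2021) treat noisy outcomes under a separation condition.

The uniform prior gives the *Uniform Decision Tree* problem (Kosaraju, Przytycka and Borgstrom, 1999; Dasgupta, 2004). For it, Chakaravarthy et al. proved constant-factor NP-hardness. Li, Liang and Mussmann (2020) showed that superconstant factors cannot be NP-hard under the Exponential Time Hypothesis (ETH), which leaves room for a polynomial-time constant-factor algorithm.

## 3. Active Inference at the Curiosity Threshold

For a belief $q$, define the predictive law, expected potential and information gain by

$$
\bar p_q(y|x)=\sum_s q(s)p_s(y|x),\qquad
\bar h_q(x)=\sum_y\bar p_q(y|x)h(x,y),
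$$

$$
I_q(x)=\sum_s q(s)\,\mathrm{KL}\big(p_s(\cdot|x)\,\|\,\bar p_q(\cdot|x)\big).
$$

AIF with curiosity $\beta_t$, a function of $\mathcal D_{t-1}$, chooses

$$
x_t\in\arg\max_{x\in\mathcal X}\big\{\beta_tI_{q_{t-1}}(x)-\bar h_{q_{t-1}}(x)\big\}.\tag{1}
$$

For a horizon $T\in\mathbb N\cup\{\infty\}$, the **curiosity threshold** is

$$
\beta^\star(q)=\min_{x\in\mathcal X}\frac{\bar h_q(x)}{I_q(x)+1/T},\tag{2}
$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. If the threshold is infinite, the agent acts arbitrarily.

For $T=\infty$, (2) is the threshold in the sufficient curiosity condition of Li et al. (2026a). Their companion paper (2026b) uses quantiles of similar ratios in a heuristic scheduler.

## 4. Performance Evaluation Against the Optimal Policy

**Definition 4.1 (Identification Time).** In an *identification problem*, the prior is uniform, outcomes are binary and noiseless, and every two hypotheses differ on some query. Let $L(\pi)$ be the expected number of queries that policy $\pi$ makes until $q_t$ is a point mass, and let $L^*=\min_\pi L(\pi)$.

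**Definition 4.2 (Cumulative Regret).** Let
$$C_T=\sum_{t\le T}h(x_t,y_t),\qquad R_T(\pi)=\mathbb E^\pi C_T,\qquad R_T^*=\inf_\pi R_T(\pi).$$
A policy is *$\rho$-competitive* if $R_T(\pi)\le\rho(n)(R_T^*+1)$ for every problem and finite horizon.

When every hypothesis has a query of zero expected potential, $R_T$ is the usual Bayesian regret.

**Definition 4.3 (Efficient Policy).** A policy is *efficient* if it is a possibly randomized algorithm that, given the rational tables $q_0,p,h$, chooses each query in time polynomial in their size and the horizon. For identification, the current round replaces the horizon.

The lower bounds use two standard hypotheses. Both refer to randomized algorithms with error at most $1/3$.

**Clique hypothesis.** There is no constant $c$ such that, for every fixed $k$, the existence of a $k$-clique in an $n$-vertex graph can be decided in time $O(n^c)$.

This is a randomized, nonuniform form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from randomized ETH (Chen et al., 2006).

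**Parity hypothesis.** There is no constant $c$ such that, for every fixed $k$, the following two sources of independent samples $z\in\{0,1\}^n$ can be distinguished in time $O(n^c)$.

- *Null:* $z$ is uniform.
- *Planted:* for a fixed unknown set $A$ of $k$ coordinates, a bit $e\sim\mathrm{Bernoulli}(1/10)$ is drawn, and $z$ is uniform subject to $\bigoplus_{i\in A}z_i=e$.

This is sparse parity with noise, with the label written as a coordinate (Feldman et al., 2009). Known algorithms take time $n^{\Omega(k)}$ (Valiant, 2015).

## 5. Self-Consistent Learning

For pure learning, take $h\equiv1$. With any $\beta_t>0$, rule (1) maximizes information gain, so in an identification problem it splits the surviving hypotheses as evenly as possible. Li, Liang and Mussmann (2020) proved that this rule satisfies $L\le O(\log n/\log L^*)\,L^*$. Since $L^*\ge\lg n$, its ratio is $O(\log n/\log\log n)$.

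**Theorem 5.1 (Optimality of AIF in Learning).** *Assume the clique hypothesis, and let $\rho(n)=o(\log n/\log\log n)$. No efficient policy satisfies $L(\pi)\le\rho(n)L^*$ on all identification problems. In particular, Uniform Decision Tree has no polynomial-time constant-factor approximation.*

*Proof.* See Appendix B.

### 5.1 Interpretation of Assumptions

The hard problems have no noise, no rare hypotheses and no unequal costs. Their difficulty comes entirely from queries that are useful only in combination. The reduction starts from $k$-clique with fixed $k$, so it is compatible with the barrier to NP-hardness in Section 2.2.

### 5.2 Interpretation of the Ratio

Each edge of a graph carries a short hidden record. The records of a clique combine into a certificate that reveals the hypothesis quickly. Without a clique, the agent must find a collision in a hidden hash function or guess a hidden tag. A class of $n$ hypotheses holds enough randomness to prevent both until about $\log n/\log\log n$ records have been read.

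## 6. No-Regret Optimization

We now allow arbitrary priors, noisy likelihoods and outcome-dependent potentials.

**Theorem 6.1 (Competitive Regret of AIF).** *Let $T\in\mathbb N\cup\{\infty\}$ and suppose $R_T^*<\infty$. Run (1) with*
$$\beta^\star(q_{t-1})\le\beta_t\le\kappa\,\beta^\star(q_{t-1})$$
*for a constant $\kappa\ge1$, and put $\bar\beta_T=\sup_{t\le T}\beta_t$. Then*

$$
R_T^*\;\le\;R_T(\mathrm{AIF})\;\le\;(1+\log n)\,\mathbb E\bar\beta_T\;\le\;16\kappa\,(1+\log n)(R_T^*+1).\tag{3}
$$

*For finite $T$, an efficient finite-precision implementation is $16(2+\log n)$-competitive.*

*Proof.* See Appendix C.

**Theorem 6.2 (Optimality of AIF in Optimization).**

1. *Under the parity hypothesis, no efficient policy is $\rho$-competitive with $\rho(n)=o(\log n)$.*
2. *Under the clique hypothesis, no efficient policy is $\rho$-competitive with $\rho(n)=o(\log n/\log\log n)$.*

*Both statements hold for noiseless problems with a uniform prior in which every hypothesis has a query of zero potential.*

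*Proof.* See Appendix D.

### 6.1 Interpretation of Assumptions

Theorem 6.1 needs no identifiability, smoothness or lower bound on prior masses. Its essential assumption is that regret is a bounded, known function of what the agent observes. A hypothesis that causes unexpectedly large regret therefore also reveals itself.

### 6.2 Interpretation of the Regret Bound

At $\kappa=1$, (3) places $\mathbb E\bar\beta_T$ between $R_T^*/(1+\log n)$ and $16(R_T^*+1)$. The curiosity that a problem demands thus measures its difficulty for all policies.

For rule (1), the logarithm is necessary without any complexity hypothesis. Let $s$ consist of fair bits $b,z_1,\dots,z_m$. Probe $j$ reveals $z_j$ and has potential $1/4$. A guess of $b$ has potential $0$ if right and $1$ if wrong. An unused probe is as informative as a first guess and cheaper, so every schedule pays $m/4$ in the first $m$ rounds. Yet $R_T^*\le1/2$.

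### 6.3 Practical Usability and Implications

- **Scheduling.** Equation (2) uses only quantities that AIF already computes. Overshooting it by a factor $\kappa$ costs at most that factor in the bound.
- **Planning depth.** Lookahead to any fixed depth is efficient, so it cannot improve the order of the worst-case ratio.
- **Other objectives.** The same limit applies to any efficiently computed learning target or exploration bonus. Better ratios require additional structure in the model.

## 7. Conclusion and Limitation

One-step active inference at the curiosity threshold is within a logarithmic factor of Bayes-optimal regret. Under the stated hypotheses, its worst-case ratios in both optimization and uniform identification have the best order available in polynomial time.

The lower bounds are conditional and asymptotic. The exact order $\log n$ uses an average-case hypothesis, while the worst-case hypothesis leaves a factor $\log\log n$ in optimization. The upper bound assumes a finite, static and correctly specified model. It concerns total potential, so it does not imply sublinear excess regret when even the best query has positive expected potential.

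## References

- Amin, Kearns, Syed (2011). Bandits, query learning, and the haystack dimension. COLT.
- Arikan (1996). An inequality on guessing and its application to sequential decoding. IEEE Trans. Inf. Theory.
- Chakaravarthy, Pandit, Roy, Awasthi, Mohania (2007). Decision trees for entity identification: approximation algorithms and hardness results. PODS.
- Chen, Foster, Han, Qian, Rakhlin, Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- Chen, Huang, Kanj, Xia (2006). Strong computational lower bounds via parameterized complexity. JCSS.
- Dasgupta (2004). Analysis of a greedy active learning strategy. NIPS.
- Feldman, Gopalan, Khot, Ponnuswami (2009). On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Friston, Da Costa, Hafner, Hesp, Parr (2021). Sophisticated inference. Neural Computation.
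- Gan, Jia, Li (2021). Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS.
- Gupta, Nagarajan, Ravi (2017). Approximation algorithms for optimal decision trees and adaptive TSP problems. Math. Oper. Res.
- Kandemir, Çelikok (2026). What information buys in active inference. arXiv:2610.19046.
- Koch, Strassle, Tan (2024). Fast decision tree learning solves hard coding-theoretic problems. FOCS.
- Kosaraju, Przytycka, Borgstrom (1999). On an optimal split tree problem. WADS.
- R. Li, Liang, Mussmann (2020). A tight analysis of greedy yields subexponential time approximation for uniform decision tree. SODA.
- Y. Li, Parashar, Zhou, Fan (2026a). Curiosity is knowledge. arXiv:2602.06029.
- Y. Li, Parashar, Zhou, Fan (2026b). Pragmatic curiosity. arXiv:2602.06104.
- Russo, Van Roy (2018). Learning to optimize via information-directed sampling. Operations Research.
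- Sellke, Valiant (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Valiant (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. JACM.
- Wegman, Carter (1981). New hash functions and their use in authentication and set equality. JCSS.

## Appendix A. Tools for the Lower Bounds

Both reductions first define a random *world* with many independent components. They then use $n$ sampled worlds as the hypotheses.

A world contains finitely many **boxes**. Box $i$ has a *combination*, uniform on $W_i\ge2$ values, and a *content* of $\ell_i$ bits. The combinations are independent of each other and of the rest of the world, including all contents. An *attempt* names a box and a value. Its result is the content if the value is the combination, in which case the box is *opened*, and a blank otherwise.

There are two kinds of queries.

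- A **box query** makes one attempt and returns a fixed function of its result.
- A **prize query** either *wins* or not, as determined by the world. It returns a fixed losing answer when it does not win.

A *strategy* is a deterministic rule, defined on all answer sequences, that makes at most $D$ queries. Its *idle run* is the run in which every prize query receives the losing answer. The *view* is the list of full results of the attempts in the idle run. If the idle run contains no winning query, it equals the true run.

**Lemma A.1.** *Let $N_i$ be the number of attempts on box $i$ in the idle run. Then*

$$
P(\text{box } i\text{ is opened})\le\frac{4\,\mathbb EN_i}{W_i},\qquad
H(\text{view})\le\sum_i\mathbb EN_i\,\frac{2+4\lg W_i+4\ell_i}{W_i},
$$

*where entropy is measured in bits.*

*Proof.* Given the past view, the combination of a closed box is uniform on its untried values. An attempt preceded by fewer than $W_i/2$ attempts on that box therefore opens it with conditional probability at most $2/W_i$. Such attempts contribute at most $2\mathbb EN_i/W_i$. Any other opening requires $N_i\ge W_i/2$, which has probability at most $2\mathbb EN_i/W_i$. This proves the first bound.

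Define another law $Q$ on views. Each attempt on a closed box $i$ succeeds with probability $1/W_i$ and then returns uniformly random content. Attempts on opened boxes are answered consistently. Since $-\lg(1-u)\le2u$ for $0\le u\le1/2$, every actual view satisfies

$$
-\lg Q(\text{view})\le\sum_i\Big(\frac{2N_i}{W_i}+\mathbf 1\{i\text{ is opened}\}(\lg W_i+\ell_i)\Big).
$$

Now use $H(\text{view})\le\mathbb E[-\lg Q(\text{view})]$ and the first bound. ∎

**Lemma A.2.** *Suppose there are at most $n^3$ queries, each box query has at most $n$ possible answers, and $D\le n^{1/4}$. Draw independent worlds $\omega_1,\dots,\omega_n$. With probability $1-o(1)$, the following holds simultaneously for all strategies. If*

1. *$H(\text{view})\le(\lg n)/40$, and*
2. *the idle run in a fresh world contains a winning query with probability at most $0.3$,*

*then there are at least $n/2$ indices $s$ for which the true run in $\omega_s$ has no win and has the same queries and answers as the run for another index.*

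*Proof.* A *losing path* lists at most $D$ queries, specifies the answer to each box query, and specifies that no listed prize query wins. It defines an event about the world. There are at most $(n^4+1)^D$ losing paths.

By Hoeffding's inequality, the empirical frequency of a given path differs from its probability by more than $n^{-1/3}$ with probability at most $2e^{-2n^{1/3}}$. By a union bound, with probability $1-o(1)$ this happens for no path. Fix such a sample, and any strategy satisfying (1) and (2) of the lemma.

Markov's inequality, applied to $-\lg P(\text{view})$, shows that views of probability below $n^{-1/4}$ have total probability at most $0.1$. There are at most $n^{1/4}$ other views, and each determines the queries and answers of the idle run. Hence at most $n^{1/4}$ complete losing paths of the strategy have total probability at least $0.6$.

These paths are disjoint events, so their total empirical frequency is at least $0.6-n^{-1/12}$. Discarding those followed by only one index removes at most $n^{1/4}$ indices. At least $n/2$ remain for large $n$. ∎

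Because the lemma is simultaneous, it covers strategies chosen after seeing the sampled tables. A policy with fixed random coins becomes a strategy once it is extended arbitrarily to answer sequences that do not occur in the sample.

## Appendix B. Proof of Theorem 5.1

The construction uses secret fingerprints and authentication tags, a device from Wegman and Carter (1981).

Fix $k\ge3$, and let $G$ be a simple graph on $n$ vertices, with $n$ large in terms of $k$. Let $W$ be the power of two in $[\lg^3n,\,2\lg^3n)$, and set

$$
g=\Big\lfloor\frac{\lg n}{2500\lg\lg n}\Big\rfloor,\qquad D=gW.
$$

**Worlds.** Draw independently:

- a uniform fingerprint $F(u)\in[W]$ for each vertex $u$;
- a uniform value $\mathrm{tag}(\phi,\phi')\in[W^2]$ for each $(\phi,\phi')\in[W]^2$.

Each ordered pair $(u,v)$ of adjacent vertices has a box with $W$ possible combinations and content

$$
\big(F(u),\,F(v),\,\mathrm{tag}(F(u),F(v))\big).
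$$

The content has $\ell=4\lg W$ bits.

A *certificate* $\chi$ consists of $\phi_1,\dots,\phi_k\in[W]$ and values $t_{ab}\in[W^2]$ for $a<b$. It is *valid* if $t_{ab}=\mathrm{tag}(\phi_a,\phi_b)$ for all $a<b$. There are $W^{k^2}$ certificates.

**The identification problem.** Hypothesis $s\in[n]$ is an independently sampled world $\omega_s$. Bit positions below start at $0$. The binary queries are as follows.

- For each box, value $w$ and position $j$, a box query returns $1$ exactly when $w$ is the combination and bit $j$ of the content, prefixed by a $1$, equals $1$.
- For each certificate $\chi$ and position $j$, the prize query $(\chi,j)$ wins when $\chi$ is valid. It returns $1$ exactly when it wins and bit $j$ of the $\lceil\lg n\rceil$-bit name of $s$, prefixed by a $1$, equals $1$.

There are at most $n^3$ queries for large $n$. To separate $s\ne s'$, take a certificate $\chi$ valid for $s$. If it is invalid for $s'$, query $(\chi,0)$ separates them. Otherwise a bit of their names does.

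**If $G$ has a $k$-clique.** Let its vertices be $u_1,\dots,u_k$. For each $a<b$, find the combination of box $(u_a,u_b)$ and read its content, using at most $W+\ell$ queries. The contents give a valid certificate, with which the name of $s$ can be read. Thus

$$
L^*\le\binom k2(W+\ell)+\lceil\lg n\rceil\le k^2W.\tag{4}
$$

**If $G$ has no $k$-clique.** We check the conditions of Lemma A.2 for an arbitrary strategy making $D$ queries. Lemma A.1 gives

$$
H(\text{view})\le g(2+20\lg W)\le(\lg n)/40
$$

for large $n$. It also bounds the expected number of opened boxes by $4g$. Hence more than $40g$ boxes are opened with probability at most $0.1$.

Call a fingerprint or tag *exposed* once it appears in an opened box. The idle run reads no other fingerprints or tags, so the unexposed ones remain independent and uniform given the past view. The first $40g$ openings expose at most $80g$ vertices. Two distinct vertices among them share a fingerprint with probability at most $(80g)^2/W=o(1)$.

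Suppose the exposed vertices have distinct fingerprints, and consider any certificate. If every entry $\mathrm{tag}(\phi_a,\phi_b)$ with $a<b$ were exposed, each $\phi_a$ would belong to a unique exposed vertex $u_a$. Each pair $u_a,u_b$ would then be adjacent, giving a $k$-clique. So some required tag is unexposed, and the certificate is valid with conditional probability at most $W^{-2}$.

The idle run therefore contains a win with probability at most

$$
0.1+\frac{(80g)^2}{W}+\frac{D}{W^2}\le0.3.
$$

By Lemma A.2, with probability $1-o(1)$ over the sample, every strategy leaves at least half the hypotheses unidentified after $D$ queries.

**Deciding clique.** Suppose an efficient policy has ratio $\rho(n)=o(\log n/\log\log n)$. Build the problem and draw the policy's coins once. With these coins, simulate it on each hypothesis until identification or until $D$ queries have been made. Accept if the average number of queries is below $D/2$.

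Without a clique, the acceptance probability is $o(1)$. With a clique, (4) bounds the expected average by $\rho(n)k^2W=o(D)$, so Markov's inequality gives acceptance probability $1-o(1)$. For large $n$, the procedure runs in time $n^c$ with $c$ independent of $k$. This contradicts the clique hypothesis. ∎

## Appendix C. Proof of Theorem 6.1

Fix a belief $q$ and a policy $\pi$. Let $P_q$ be the law of its history when $s\sim q$. Let $\bar P$ be the law when every outcome is instead drawn afresh from $\bar p_q(\cdot|x_t)$, with $q$ held fixed. Comparison with such a reference process is the method of Foster et al. (2021) and Chen et al. (2024). We prove the version needed here.

**Lemma C.1.** *For a bounded stopping time $\tau$ and an event $E$ determined by $\mathcal D_\tau$,*

$$
\sqrt{P_q(E)}\ge\sqrt{\bar P(E)}-\sqrt{\mathcal I},\qquad\text{where }\ \mathcal I=\bar{\mathbb E}\sum_{t\le\tau}I_q(x_t).
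$$

*Proof.* Fix $s$ with $q(s)>0$. Put

$$
\xi_t=\sqrt{\frac{p_s(y_t|x_t)}{\bar p_q(y_t|x_t)}},\qquad Z_t=\prod_{u\le t}\xi_u,\qquad d_s(x)=1-\sum_y\sqrt{p_s(y|x)\bar p_q(y|x)}.
$$

Under $\bar P$, given the past and $x_t$, the variable $\xi_t$ has mean $1-d_s(x_t)$ and second moment $1$. Jensen's inequality gives

$$
\mathrm{KL}\big(p_s(\cdot|x)\,\|\,\bar p_q(\cdot|x)\big)\ge-2\log(1-d_s(x))\ge2d_s(x).
$$

Let $\psi(z)=(1-z)_+^2$. In the next two bounds, expectations are conditional on the past and $x_t$. For $0\le z\le1$,

$$
\bar{\mathbb E}\psi(z\xi_t)\le\bar{\mathbb E}(1-z\xi_t)^2=\psi(z)+2z\,d_s(x_t).
$$

For $z>1$,

$$
\bar{\mathbb E}\psi(z\xi_t)\le\bar{\mathbb E}(1-\xi_t)^2=2d_s(x_t).
$$

Thus $\psi(Z_t)-2\sum_{u\le t}d_s(x_u)$ is a supermartingale starting at $0$. Optional stopping and averaging over $s\sim q$ give $\|(1-Z_\tau)_+\|^2\le\mathcal I$, where the norm is that of $L^2(q\otimes\bar P)$.

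Finally, $\|Z_\tau\mathbf 1_E\|^2=P_q(E)$ and $\mathbf 1_E\le Z_\tau\mathbf 1_E+(1-Z_\tau)_+$. The triangle inequality completes the proof. ∎

**Lemma C.2.** *If $\beta^\star(q)>b>0$, every policy satisfies $P_q\big(4(C_T+1)\ge b\big)\ge1/4$.*

*Proof.* The case $b\le4$ is trivial. Let $b>4$, and first take $T$ finite. Let $\tau$ be the first time that $C_t\ge b/4-1$, or $T$ if there is no such time by then. Put $E=\{C_\tau\ge b/4-1\}$.

Since $h\le1$, we have $C_\tau\le b/4$. Every query satisfies $\bar h_q(x)\ge b(I_q(x)+1/T)$, and $\tau=T$ outside $E$. Hence

$$
\frac b4\ge\bar{\mathbb E}C_\tau=\bar{\mathbb E}\sum_{t\le\tau}\bar h_q(x_t)\ge b\big(\mathcal I+1-\bar P(E)\big).
$$

It follows that $\mathcal I\le1/4$ and $\bar P(E)\ge3/4+\mathcal I$. Lemma C.1 yields

$$
\sqrt{P_q(E)}\ge\sqrt{3/4+\mathcal I}-\sqrt{\mathcal I}\ge\frac12,
$$

because the middle expression decreases in $\mathcal I$.

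For $T=\infty$, the finite-horizon thresholds increase to $\beta^\star(q)$. Apply the result at a finite horizon $T'$ whose threshold exceeds $b$, and use $C_\infty\ge C_{T'}$. ∎

We can now prove the theorem.

**Bounding curiosity.** Fix any comparison policy $\pi$ and $b>0$. Let $G_b(s)$ be the probability that $4(C_T+1)\ge b$ when $\pi$ is run from the start under hypothesis $s$.

Along the run of AIF, $M_t=\sum_sq_t(s)G_b(s)$ is a nonnegative martingale. Lemma C.2, applied to $q_t$ and $\pi$, shows that $M_t\ge1/4$ whenever $\beta^\star(q_t)>b$. The maximal inequality gives

$$
P\Big(\sup_t\beta^\star(q_t)>b\Big)\le4M_0=4P^\pi\big(4(C_T+1)\ge b\big).
$$

Integrating over $b$ and taking the infimum over $\pi$, we obtain

$$
\mathbb E\bar\beta_T\le16\kappa(R_T^*+1).\tag{5}
$$

In particular, the threshold is almost surely finite at all times.

**Bounding regret.** A query attaining the minimum in (2) has score at least $-\beta_t/T$ in (1). The maximizer $x_t$ does too. With $I_t=I_{q_{t-1}}(x_t)$, this says

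$$
\bar h_{q_{t-1}}(x_t)\le\beta_t(I_t+1/T).\tag{6}
$$

Let $\sigma_b$ be the first round with $\beta_t>b$. The event $\{\sigma_b=t\}$ is determined by $\mathcal D_{t-1}$. Given this history, the expected sum of all later information gains, including $I_t$, is at most the entropy of $q_{t-1}$, hence at most $\log n$. Therefore

$$
\mathbb E\sum_{t\le T}\mathbf 1\{\beta_t>b\}I_t\le P(\bar\beta_T>b)\log n.
$$

Integration over $b$ gives $\mathbb E\sum_t\beta_tI_t\le\mathbb E\bar\beta_T\log n$. Also $\sum_t\beta_t/T\le\bar\beta_T$. Summing (6) and using (5) proves (3).

**Finite precision.** Posteriors are rational numbers of polynomial length. Compute rational estimates with $I\le\hat I\le I+1/T$, and choose a query minimizing $\bar h/(\hat I+1/T)$. It satisfies

$$
\bar h_{q_{t-1}}(x_t)\le\beta^\star(q_{t-1})(I_t+2/T).
$$

The same argument gives the factor $16(2+\log n)$. ∎

## Appendix D. Proof of Theorem 6.2

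### D.1 The Parity Reduction

Koch, Strassle and Tan (2024) connect sparse parities to the hardness of learning decision trees. Here we arrange parities into a chain of locks. Knowing the planted set makes the total cost of opening the chain a convergent geometric series.

Fix $k\ge2$, and suppose we have samples in $\{0,1\}^n$ from one of the two sources, with $n$ large. Choose a uniformly random coloring $\gamma:[n]\to[k]$. Set

$$
g=\Big\lfloor\frac{\lg n}{3600k}\Big\rfloor,\qquad
J=\Big\lceil\frac{\log(100g)}{\log(9/8)}\Big\rceil,\qquad
T=\big\lceil g(16/9)^J\big\rceil.
$$

**Worlds.** Draw a uniform prize location $u\in[20g]$. For each level $j\in[J]$ and color $a\in[k]$, take $j$ fresh samples. Let $Z_i^{j,a}\in\{0,1\}^j$ list their $i$th coordinates.

For $j\in[J]$ and $i\in[n]$, box $(j,i)$ has combination $Z_i^{j,\gamma(i)}$. Its content is

$$
\big(Z_i^{j+1,a}\big)_{a\ne\gamma(i)}\quad\text{if }j<J,\qquad\qquad u\quad\text{if }j=J.
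$$

In both cases the content fits in $2kj$ bits, and we pad it to that length.

**The optimization problem.** The hypotheses are $n$ independent worlds with the uniform prior.

- A box query at level $j$ returns the full result of its attempt and has potential $(9/16)^j$.
- A prize query guesses $u$. It wins and has potential $0$ if correct. Otherwise it has potential $1$.

Since $J=O(\log\log n)$, the horizon and the number of outcomes are polylogarithmic in $n$ for fixed $k$. There are at most $n2^{J+1}+20g$ queries. The size conditions of Lemma A.2 hold with $D=T$.

**Planted source.** With probability at least $k^{-k}$, the planted set has the form $A=\{i_1,\dots,i_k\}$ with $\gamma(i_a)=a$. Condition on such a coloring.

Consider a policy that first opens each box $(1,i_a)$, using at most two attempts per box. Suppose it has opened all $k$ of these boxes at level $j-1$. For each color $a$, it can compute

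$$
\bigoplus_{b\ne a}Z_{i_b}^{j,a}=Z_{i_a}^{j,a}\oplus e,\qquad e\sim\mathrm{Bernoulli}(1/10)^{\otimes j}.
$$

This is a noisy copy of the combination of box $(j,i_a)$. The policy tries error patterns in order of decreasing probability. As in Arikan (1996), the rank of $e$ is at most $\sum_{e'}\sqrt{P(e')/P(e)}$. The expected number of attempts is therefore at most

$$
\Big(\sum_e\sqrt{P(e)}\Big)^2=\big(\sqrt{0.1}+\sqrt{0.9}\big)^{2j}=(8/5)^j.
$$

Opening this box costs at most $(8/5)^j(9/16)^j=(9/10)^j$ in expectation. After level $J$, the policy knows $u$ and incurs no further regret. Stopping at $T$ only reduces its cost. Averaging over the sampled worlds gives

$$
\mathbb E R_T^*\le k\Big(2+\sum_{j\ge2}(9/10)^j\Big)\le11k.\tag{7}
$$

**Null source.** All strings $Z_i^{j,a}$ are now independent and uniform. No string serves both as a combination and as content, so Appendix A applies.

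Take any strategy and stop it when the total potential in its idle run first reaches $g$. Every query in that run costs at least $(9/16)^J$, so this happens within $T$ queries. The total is then at most $g+1\le2g$. If $N_j$ counts attempts at level $j$, it follows that

$$
\sum_jN_j(9/16)^j\le2g.
$$

Lemma A.1 and the bound $\max_jj(8/9)^j<3.2$ give

$$
H(\text{view})\le\sum_j\mathbb EN_j\,\frac{14kj}{2^j}
\le28kg\max_jj(8/9)^j\le90kg\le\frac{\lg n}{40}.
$$

The same lemma bounds the probability of opening any box at level $J$ by

$$
4\cdot2^{-J}\,\mathbb EN_J\le8g(8/9)^J\le0.08.
$$

Until such an opening, the view is independent of $u$. The idle run makes at most $2g$ prize queries, so a win before such an opening has probability at most $0.1$. Both conditions of Lemma A.2 hold.

Consequently, with probability $1-o(1)$ over the sample, every deterministic policy incurs regret at least $g$ on at least half the hypotheses.

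**Distinguishing the sources.** Suppose an efficient policy is $\rho$-competitive with $\rho(n)=o(\log n)$. Build the problem, draw the policy's coins once, and simulate $T$ rounds on each hypothesis. Accept if the average regret is below $g/2$.

Under the null source, the acceptance probability is $o(1)$. Under the planted source and a suitable coloring, (7) bounds the expected average by $\rho(n)(11k+1)=o(g)$. The unconditional acceptance probability is then at least $k^{-k}(1-o(1))$.

Repeat independently $4k^k$ times, and accept if any repetition does. For large $n$, this distinguishes the sources with error below $1/3$ in time $O(n^c)$, with $c$ independent of $k$. This contradicts the parity hypothesis and proves part 1.

### D.2 The Clique Reduction

Use the problem of Appendix B with horizon $T=D$, keeping only the prize queries $(\chi,0)$. Give a winning prize query potential $0$, and give every other query and outcome potential $1$.

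If $G$ has a $k$-clique, a policy can assemble a valid certificate and repeat it, so $R_T^*\le k^2W$. If it has none, Appendix B shows that, with probability $1-o(1)$, every strategy has no win on at least half the hypotheses. Its average regret is then at least $D/2$.

For $\rho(n)=o(\log n/\log\log n)$, we have $\rho(n)(k^2W+1)=o(D)$. The simulation of Appendix B, with regret in place of the number of queries, therefore decides $k$-clique in time $O(n^c)$. This proves part 2. ∎
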